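# A short proof of the space lower bound for the frequency moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alon, Matias and Szegedy proved that for fixed $k>5$, approximating the frequency moment $F_k$ of a sequence of at most $n$ elements of $\{1,\ldots,n\}$, with relative error $0.1$ and any fixed error probability below $1/2$, takes $\Omega(n^{1-5/k})$ bits of memory. We give a short, self-contained proof, whose main step consists of two applications of the inequality of arithmetic and geometric means. Under the same accuracy requirements it yields the known stronger bound $\Omega(n^{1-2/k}/r)$ for every fixed real $k>2$ and algorithms making $r$ passes. It uses neither set disjointness nor information complexity.

## 1 Introduction

Consider a sequence $A$ with terms in $N=\{1,\ldots,n\}$, and write $m_i$ for the number of terms equal to $i$. Its $k$-th *frequency moment* is

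$$F_k=\sum_{i=1}^n m_i^k .$$

Alon, Matias and Szegedy [1] asked how much memory a randomized algorithm needs to estimate $F_k$ while reading $A$ from left to right. For sequences of length at most $n$ and constant accuracy, they showed that $O(\log n)$ bits suffice when $k=2$, while $\Omega(n^{1-5/k})$ bits are necessary when $k>5$. Their algorithms have short analyses. The lower bound, Theorem 3.2 of [1], is the difficult theorem of that paper, and it is our subject.

The proof in [1] goes through a multiparty version of set disjointness. It extends Razborov's argument [14], using random partitions of $N$, a division of these into good and bad ones, and an entropy estimate for the bad ones. Bar-Yossef, Jayram, Kumar and Sivakumar [4] improved the exponent by combining a direct sum theorem for conditional information cost with properties of the Hellinger distance. Chakrabarti, Khot and Sun [6] reached $\Omega(n^{1-2/k})$ for one pass, and Gronemeier [8] and Jayram [11] did so for any constant number of passes. The exponent $1-2/k$ is optimal, by the algorithm of Indyk and Woodruff [10].

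The simplest earlier proof we know is due to Kamath, Price and Woodruff [12]. They observed that the frequent element need only be given to half of the players, which allowed them to dispense with the Hellinger distance. Their argument still needs the direct sum theorem of [4], a simulation of arbitrary protocols by so-called clean ones, an analysis of the one-coordinate problem, and error amplification. Yang and Zhang [15] gave another proof, by density increments. It is elementary for deterministic protocols, but its randomized version uses conditional entropy together with a projection lemma and a bias lemma.

Here we prove the bound $\Omega(n^{1-2/k}/r)$ directly, for $r$ passes, fixed $k>2$, relative error $0.1$ and fixed error probability below $1/2$. The proofs above all keep the players' sets disjoint. This makes the inputs dependent, and independence has to be recovered by conditioning. Disjointness is unnecessary, however, since $n$ independent uniform terms already have expected $F_k$ of order $n$. For independent terms the lower bound reduces to the inequality

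$$\nu(R)\ge\mu(R)^{1+1/t}.$$

In it $\mu$ is the uniform distribution on sequences made of blocks of length $t$, the distribution $\nu$ plants one random element in about half of the blocks, and $R$ is any Cartesian product of sets of blocks. The inequality has no error term and no restriction on its parameters, and its proof has no case analysis.

The contribution of this note is this inequality with its proof; the framework comes from earlier work. Comparing two measures on product sets is the corruption method of Yao [16], Babai, Frankl and Simon [3] and Razborov [14], and our inequality plays the role of Lemma 3.4 of [1]. Planting in only half of the blocks is the idea of [12]. Distinguishing a uniform sequence from one with a planted element is the *needle problem* [2], [7]. Lovett and Zhang [13, Lemma 1.7] treat a version with one needle in every block, and deduce from set disjointness a bound close to our Proposition 2.2. For blocks of length one, our pair of distributions is essentially the MostlyEq problem, which Braverman *et al.* [5] analyze by information complexity.

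Section 2 contains the entire proof. In Section 3 we show that the same inequality gives the dependence on the error probability found in [12]. Section 4 has a few closing comments.

## 2 The lower bound for $F_k$

An *$r$-pass algorithm with $M$ memory bits* reads its input $r$ times in the given order and keeps a state in $\{0,1\}^M$. It has free access to a random string, independent of the input, and may know $n$ and the length of the input in advance. Each new state is an arbitrary function of the previous state, the term being read, its position, the number of the pass and the random string. The output is a function of the final state and the random string. This includes the algorithms considered in [1].

**Theorem 2.1** *Fix a real number $k>2$ and $0\le\gamma<1/2$. Suppose that a randomized $r$-pass algorithm with $M$ memory bits outputs, for every sequence of at most $n$ elements of $N$, a number $Z$ with*

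$$\mathrm{Prob}\big(|Z-F_k|>0.1F_k\big)\le\gamma .$$

*Then $M\ge c\,n^{1-2/k}/r$ for all $n\ge n_0$, where $c>0$ and $n_0$ depend only on $k$ and $\gamma$.*

This contains Theorem 3.2 of [1], as well as the remark there extending it to a constant number of passes.

### 2.1 Two distributions

Let $s$ and $t$ be positive integers. We view a sequence of length $st$ as $s$ consecutive *blocks*, each a word in $N^t$. Let $\mu$ be the uniform distribution on these sequences.

To sample from the second distribution, $\nu$, draw a sequence from $\mu$ and, independently, a uniform element $x\in N$, called the *planted element*. Then treat the blocks independently: with probability $1/2$ leave the block unchanged, and with probability $1/2$ overwrite a uniformly chosen one of its $t$ positions by $x$.

**Proposition 2.2** *Suppose that a randomized $r$-pass algorithm with $M$ memory bits accepts with probability $p_\mu$ when its input is drawn from $\mu$, and with probability $p_\nu$ when its input is drawn from $\nu$. Then*

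$$p_\mu-p_\nu\le\frac{rsM}{t}.$$

### 2.2 An inequality for boxes

As in [1], a *box* is a product set, here $B_1\times\cdots\times B_s$ with each $B_j\subseteq N^t$. The proposition will follow from the next lemma.

**Lemma 2.3** *Every box $R$ satisfies $\nu(R)\ge\mu(R)^{1+1/t}$.*

Geometric means are multiplicative, so it is enough to bound a geometric mean for a single block.

**Lemma 2.4** *Let $B\subseteq N^t$ be nonempty and put $\beta=|B|/n^t$. Let $\beta(x)$ be the probability under $\nu$ that a given block lies in $B$, conditioned on the planted element being $x$. Then*

$$\Big(\prod_{x\in N}\beta(x)\Big)^{1/n}\ge\beta^{1+1/t}.$$

**Proof.** The words of $B$ have $t|B|$ entries altogether. Let $q(x)$ be the fraction of these entries that equal $x$. A uniform word whose $i$-th position is overwritten by $x$ is uniform among the $n^{t-1}$ words $y$ with $y_i=x$. Hence

$$\beta(x)=\frac{\beta}{2}+\frac1{2t}\sum_{i=1}^t\frac{|\{y\in B:y_i=x\}|}{n^{t-1}}=\beta\,h(x),\qquad\text{where}\quad h(x)=\frac{1+nq(x)}{2}.$$

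The numbers $h(x)$ are positive and their sum is $n$. We must show that their geometric mean is at least $\beta^{1/t}$.

Give each word $y\in N^t$ the weight $h(y_1)\cdots h(y_t)$. The total weight is $(\sum_x h(x))^t=n^t$, so the arithmetic mean of the weights in $B$ is at most $1/\beta$. Their geometric mean is $\prod_x h(x)^{tq(x)}$, by the definition of $q$. The geometric mean does not exceed the arithmetic mean, and taking logarithms gives

$$\frac1t\ln\frac1\beta\ \ge\ \sum_x q(x)\ln h(x)\ =\ \frac2n\sum_x h(x)\ln h(x)-\frac1n\sum_x\ln h(x),$$

where we substituted $q(x)=(2h(x)-1)/n$. Since $u\ln u\ge u-1$ for all $u>0$, we have $\sum_x h(x)\ln h(x)\ge\sum_x(h(x)-1)=0$. Therefore $\frac1n\sum_x\ln h(x)\ge\frac1t\ln\beta$. □

**Proof of Lemma 2.3.** We may assume that $R=B_1\times\cdots\times B_s$ is nonempty. Define $\beta_j$ and $\beta_j(x)$ from $B_j$ as in Lemma 2.4. Given the planted element, the blocks are independent. Comparing the arithmetic and geometric means once more, we get

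$$\nu(R)=\frac1n\sum_{x\in N}\prod_{j=1}^s\beta_j(x)\ \ge\ \prod_{j=1}^s\Big(\prod_{x\in N}\beta_j(x)\Big)^{1/n}\ \ge\ \prod_{j=1}^s\beta_j^{1+1/t}=\mu(R)^{1+1/t}.\qquad\Box$$

### 2.3 From boxes to memory

**Proof of Proposition 2.2.** By averaging, it suffices to prove the bound for each fixed value of the random string. The algorithm is then deterministic, with a fixed initial state.

The *trace* of an input is the list of the $rs$ states reached at the ends of the blocks during the $r$ passes. An input has a prescribed trace exactly when each block, in each pass, takes the state prescribed before it to the state prescribed after it. This is a separate condition on each block, so the inputs with a given trace form a box. The traces thus partition the inputs into $K\le2^{rsM}$ nonempty boxes, and the set of accepted inputs is a union of some of them.

By Lemma 2.3 and the inequality $1-e^{-u}\le u$, each box $R$ of the partition satisfies

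$$\mu(R)-\nu(R)\le\mu(R)\big(1-\mu(R)^{1/t}\big)\le\frac1t\,\mu(R)\ln\frac1{\mu(R)}.$$

Sum this over the accepted boxes. The right-hand side is nonnegative, so on that side we may include all $K$ boxes. The concavity of the logarithm then gives

$$p_\mu-p_\nu\le\frac1t\sum_R\mu(R)\ln\frac1{\mu(R)}\le\frac{\ln K}{t}\le\frac{rsM}{t}.\qquad\Box$$

**Proof of Theorem 2.1.** Choose $C=C(k)$ so that $j^k\le C2^j$ for all integers $j\ge0$. Put $\delta=(1-2\gamma)/4$ and

$$L=\frac{3Cn}{\delta},\qquad s=\big\lceil4(2L)^{1/k}\big\rceil,\qquad t=\lfloor n/s\rfloor. \tag{1}$$

Since $s=\Theta(n^{1/k})$, for large $n$ we have $4/\delta\le s\le n$, and hence $t\ge n/(2s)$. Our sequences have length $st\le n$, so they are legal inputs.

Under $\mu$ we have $\mathrm E(2^{m_i})=(1+1/n)^{st}<3$ for every $i$. Thus $\mathrm E(F_k)\le3Cn$, and by Markov's inequality $F_k\le L$ with probability at least $1-\delta$.

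Under $\nu$ the number of blocks in which a position is overwritten has mean $s/2$ and variance $s/4$. By Chebyshev's inequality it is less than $s/4$ with probability at most $4/s\le\delta$. So with probability at least $1-\delta$ the planted element occurs at least $s/4$ times, and then $F_k\ge(s/4)^k\ge2L$.

Let the algorithm accept when $Z\le1.5L$. An estimate within $0.1F_k$ of $F_k$ is at most $1.1L$ if $F_k\le L$, and at least $1.8L$ if $F_k\ge2L$. Hence $p_\mu\ge1-\gamma-\delta$ and $p_\nu\le\gamma+\delta$, so that $p_\mu-p_\nu\ge2\delta$. Proposition 2.2 now gives

$$M\ge\frac{2\delta t}{rs}\ge\frac{\delta n}{rs^2}=\Omega\big(n^{1-2/k}/r\big).\qquad\Box$$

## 3 Small error probabilities

Kamath, Price and Woodruff [12, Theorem 1.2] showed that the lower bound grows as the error probability decreases. This also follows from Lemma 2.3, by summing over the boxes in a different way.

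**Proposition 3.1** *Fix a real number $k>2$, and let $0\le\gamma\le1/3$, possibly depending on $n$. For all $n\ge n_0$, an algorithm as in Theorem 2.1 satisfies*

$$M\ge\frac{c}{r}\,n^{1-2/k}\min\big\{\ln(1/\gamma),\ n^{1/k}\big\},$$

*where $c>0$ and $n_0$ depend only on $k$, and $\ln(1/0)=\infty$.*

**Proof.** If $\gamma>1/64$, apply Theorem 2.1 with error probability $1/3$. Otherwise use the parameters (1) with $\delta=1/4$, and again accept when $Z\le1.5L$. As before, $p_\mu\ge1-\gamma-\delta\ge1/2$. By Hoeffding's inequality [9], $s$ fair coins show fewer than $s/4$ heads with probability at most $e^{-s/8}$. Thus

$$p_\nu\le\gamma+e^{-s/8}\le2e^{-\ell},\qquad\text{where}\quad\ell=\min\{\ln(1/\gamma),\,s/8\}.$$

For a fixed random string, the accepted set $S$ is a disjoint union of at most $2^{rsM}$ boxes. Lemma 2.3 and the convexity of $u\mapsto u^{1+1/t}$ give $\nu(S)\ge2^{-rsM/t}\mu(S)^{1+1/t}$. Averaging over the random string and using convexity again, we obtain

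$$p_\nu\ge2^{-rsM/t}p_\mu^{1+1/t}\ge\tfrac14e^{-rsM/t}.$$

It follows that $rsM/t\ge\ell-\ln8$. For large $n$ we have $\ell\ge\ln64$, so $\ell-\ln8\ge\ell/2$. Therefore $M\ge n\ell/(4rs^2)$, and $s=\Theta(n^{1/k})$ gives the result. □

## 4 Concluding remarks

The constant $0.1$ plays no special role. Suppose the output is only required to lie between $F_k/\alpha$ and $\alpha F_k$, for a fixed $\alpha>1$. Replacing $2L$ by $2\alpha^2L$ in the choice of $s$, and accepting when $Z\le\alpha L$, gives the same bounds with constants that also depend on $\alpha$.

The coin tossed for each block cannot simply be dropped from Lemma 2.3. If every block received the planted element, then for $s=2$ and $t=1$ the product of two disjoint nonempty subsets of $N$ would have positive uniform measure and planted measure zero. The coin keeps $h(x)\ge1/2$, and this is what makes the geometric mean useful.

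Finally, the argument does not reprove the communication lower bound for multiparty disjointness (Proposition 3.3 of [1]), because blocks drawn from $\mu$ usually share elements. It shows that the space lower bound for $F_k$ does not need that result.
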